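\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PN}{\mathrm{PN}}
\newcommand{\AUC}{\mathrm{AUC}}

\title{Unlabeled Data at Most Quadruple the Labels:\\
Sharp Limits of Semi-Supervised AUC Estimation for Concave ROC Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-supervised AUC optimization estimates the AUC risk from a few labeled instances and an unlimited stream of unlabeled ones. Quadruply stochastic gradients make this stream cheap to process, but how many labels is it worth? We answer this question, to first order in the sample size, for estimators that see a continuous score with a concave ROC curve. If the score is AUC-optimal, the estimator may also see all the features. With randomly chosen labels, no estimator is more than four times as efficient as the supervised Mann--Whitney statistic, even if it knows the input distribution and the class prior. If the labeled class odds are $\rho$ times the true odds, the constant is $2+\rho+1/\rho$. Both constants are sharp for every prior. For random labels we also find the exact maximal gain at every prior and every AUC. When the prior must be estimated, it equals $4-3\sqrt{2(1-\AUC)}$ for balanced classes and is at most $3/2$ in the rare-class limit. Finally, under random labeling the prior-free PNU risk realizes none of this gain: its trade-off parameter $\gamma$ adds at least $(1-\gamma)^2(\AUC-1/2)^2/3$ to the asymptotic variance.
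\end{abstract}

\section{Introduction}

Many ranking tasks come with a small labeled sample and as many unlabeled instances as one cares to process. The usual performance measure is the area under the ROC curve (AUC), and several methods use the unlabeled instances to estimate and optimize it.

Sakai et al.~\cite{sakai} built unbiased semi-supervised AUC risks from the class prior. Xie and Li~\cite{xieli} removed the need for the prior. Shi et al.~\cite{shi} then treated the unlabeled data as infinite and minimized the prior-free risk with a quadruply stochastic gradient method, QSG-S2AUC. Their experiments label 200 random instances of datasets with up to six million points.

The convergence theorem of \cite{shi} says how fast this objective can be minimized. It leaves open what the infinite unlabeled sample contributes to the objective. We therefore ask: \emph{by what factor can unlimited unlabeled data reduce the number of labels needed to estimate the AUC of a scorer, and how much of that factor does the prior-free risk obtain?}

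Efficiency theory expresses the factor as a ratio of two variances that depend on the unknown distribution \cite{kim}. In general this ratio is unbounded, because the inputs may reveal exactly where the scorer errs. We show that it has a universal bound as soon as the scorer orders instances by their probability of being positive. This is not true of every target. The class prior, for example, can be estimated with an unbounded gain in the same situation. Table~\ref{tab:prior} places our results among earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Reference}&\textbf{Target}&\textbf{Statement on the gain}\\
\midrule
Sakai et al.~\cite{sakai}&AUC risk&Sufficient conditions for a gain, one family of estimators\\
Gronsbell and Cai~\cite{gc}, Gao et al.~\cite{gao}&ROC parameters&Variance reduction by imputation\\
Kim et al.~\cite{kim}&U-statistics&Optimal variance, as a function of the distribution\\
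Dorner et al.~\cite{dorner}&Accuracy&At most $2$, if the judge is no better than the model\\
\midrule
This paper&AUC&Sharp bound $2+\rho+1/\rho$ for all estimators\\
\bottomrule
\end{tabular}
\caption{Results on the efficiency gained from unlabeled data. ($\rho=1$ for random labels.)}
\label{tab:prior}
\end{table}

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove the sharp bound $2+\rho+1/\rho$ on the gain of any estimator. Exactly unbiased, prior-free estimators approach it (Theorem~\ref{thm:main}).
\item For random labels we find the exact maximal gain, and distributions attaining it, at every prior and AUC (Theorem~\ref{thm:exact}). The bound $4$ extends to arbitrary scorers up to a term linear in the AUC regret (Theorem~\ref{thm:regret}).
\item We show that, for random labels and a concave ROC curve, the asymptotic variance of the prior-free risk is smallest when the unlabeled data are discarded (Theorem~\ref{thm:pnu}).
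\end{enumerate}

\section{Related Works}

\subsection{Semi-Supervised AUC Risks}
Sakai et al.~\cite{sakai} gave covariance conditions under which their prior-dependent risk has a smaller variance than the supervised risk. Xie et al.~\cite{wsauc} motivate the prior-free combination by variance reduction as well. These works study particular estimators and do not limit the others. For the supervised statistic alone, Birnbaum and Klose~\cite{bk} bounded the variance in terms of the AUC. Such bounds do not control the ratio of two variances at one distribution.

\subsection{Efficient Semi-Supervised Evaluation}
Gronsbell and Cai~\cite{gc} and Gao et al.~\cite{gao} estimate ROC parameters by imputing labels from the score. For the AUC, the latter report median relative efficiencies of $1.1$ to $1.3$ in simulations and about $1.5$ on health records. Kim et al.~\cite{kim} obtain efficient semi-supervised U-statistics and matching lower bounds from the van Trees inequality. Our Lemma~\ref{lem:eff} follows this standard route; what is new is the comparison of the resulting bound with the supervised variance. Xu and Tan~\cite{xutan} study a different design for the Mann--Whitney probability, in which groups are observed and outcomes are missing.

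The closest result in spirit is due to Dorner et al.~\cite{dorner}, who introduced a universal cap on sample efficiency in model evaluation. They show that a judge no more accurate than the evaluated model at most doubles the effective number of labels. Their target is the mean of a binary score. The AUC is pairwise, and our examples show that its gain can exceed $2$.

\section{Preliminaries}

\subsection{Supervised AUC Estimation}
We write $\bar t=1-t$. Let $X\sim p$ and $Y\in\{0,1\}$, with posterior $\eta=\eta(X)=\Prob(Y=1\mid X)$ and prior $\pi=\E\eta\in(0,1)$. Subscripts $\pm$ refer to the class-conditional laws $p^\pm$, and a prime marks an independent copy. A scorer $f$ is fixed throughout, and \emph{$f(X)$ has no atoms}. If $F$ is the distribution function of $f(X)$, the rank $U=F(f(X))$ is uniform on $[0,1]$.

The target is the zero-one AUC risk $R=1-\AUC=\Prob(f(x^p)<f(x^n))$, where $x^p\sim p^+$ and $x^n\sim p^-$ are independent. Since $\E[\eta\eta'\ind\{U<U'\}]=\pi^2/2$,
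\begin{equation}\label{eq:R}
\pi\bar\pi R=\E[\eta\bar\eta'\ind\{U<U'\}]=\E[\eta\bar U]-\pi^2/2 .
\end{equation}
Equivalently,
\begin{equation}\label{eq:means}
\E_+U=1-\pi/2-\bar\pi R,\qquad \E_-U=\bar\pi/2+\pi R .
\end{equation}

The $n$ labeled instances form a positive set $D_p$ and a negative set $D_n$. We consider two designs. Under \emph{random labeling}, they are $n$ independent copies of $(X,Y)$, and we put $q=\pi$. Under \emph{separate sampling}, $D_p$ and $D_n$ are independent samples from $p^+$ and $p^-$ of fixed sizes, with $|D_p|/n\to q\in(0,1)$. In both cases let
\[
\alpha=q/\pi,\qquad \beta=\bar q/\bar\pi,\qquad \rho=\alpha/\beta,\qquad K=\frac{(\alpha+\beta)^2}{\alpha\beta}=2+\rho+\frac1\rho .
\]
If a class is empty, which has exponentially small probability, all pair averages are set to $1/2$.

We use Hoeffding's variance formula \cite[Chapter 12]{vdv}. Suppose a bounded kernel has centered one-sample projections $g_+$ and $g_-$. Then $n$ times the mean squared error of its average over $D_p\times D_n$ tends to
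\begin{equation}\label{eq:hoeff}
\Var_+(g_+)/q+\Var_-(g_-)/\bar q ,
\end{equation}
uniformly over distributions whose prior stays away from $0$ and $1$.

The Mann--Whitney statistic $\widehat R_\PN$ averages $\ind\{f(x^p)<f(x^n)\}$. Put $a(u)=\E[\eta\ind\{U\le u\}]$ and $b(u)=\E[\bar\eta\ind\{U>u\}]$, so that $b(u)-a(u)=\bar\pi-u$. The projections are $\varphi_+=b(U)/\bar\pi-R$ and $\varphi_-=a(U)/\pi-R$. Hence the asymptotic variance $V_\PN$ satisfies
\begin{equation}\label{eq:VPN}
(\pi\bar\pi)^2V_\PN=T-\frac{(\pi\bar\pi R)^2}{q\bar q},\qquad
T=\frac{\E[\eta\, b(U)^2]}{\alpha}+\frac{\E[\bar\eta\, a(U)^2]}{\beta}.
\end{equation}
Expanding the squares with three independent instances gives
\begin{equation}\label{eq:T}
T=2\,\E\Big[\ind\{U_1<U_2<U_3\}\;\eta_1\Big(\frac{\bar\eta_2}{\alpha}+\frac{\eta_2}{\beta}\Big)\bar\eta_3\Big].
\end{equation}

\subsection{Semi-Supervised AUC Estimation}
As in \cite{shi}, the unlabeled data are infinite, so $p$ and the rank $U$ are known. With the zero-one loss, the prior-free PNU risk of \cite{xieli,shi} is
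\begin{equation}\label{eq:pnu}
\widehat R_\gamma=\gamma\widehat R_\PN+\bar\gamma\Big(\E_{x\in D_p}\bar U+\E_{x\in D_n}U-\frac12\Big),\qquad\gamma\in[0,1],
\end{equation}
where $\E_{x\in D}$ is a sample mean. It is unbiased by \eqref{eq:means}. We denote its asymptotic variance by $V_\gamma$.

To cover every estimator, biased or not, we use the local minimax risk
\begin{equation}\label{eq:minimax}
V_*=\lim_{\tau\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\widehat R}\ \sup_{\|\tilde\eta-\eta\|_\infty\le\tau}n\,\E_{\tilde\eta}\big(\widehat R-R(\tilde\eta)\big)^2 .
\end{equation}
Here $p$ is held fixed and $\widehat R$ is any function of $p$ and the labeled data. Adding the constraint $\E\tilde\eta=\pi$ defines $V_*^\pi$, the risk when the prior is also known. The \emph{gains} are
\[
\Gamma=V_\PN/V_*,\qquad\Gamma^\pi=V_\PN/V_*^\pi .
\]
Thus the best estimator with $n$ labels is as accurate as $\widehat R_\PN$ with $\Gamma n$ labels. Since $\widehat R_\PN$ competes in \eqref{eq:minimax}, we have $1\le\Gamma\le\Gamma^\pi$ whenever $V_\PN>0$.

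\section{Extremal Estimators and Distributions}

\subsection{Unbiased Prior-Free Corrections}
For a bounded function $g$ of $x$, let $\Delta_+g=\E_{x\in D_p}g-\E g$ and $\Delta_-g=\E_{x\in D_n}g-\E g$. Given two bounded functions $g$ and $k$, define
\begin{equation}\label{eq:est}
\widehat R_{g,k}=\widehat R_\PN+\Delta_+g\,\Delta_-k-\Delta_+k\,\Delta_-g .
\end{equation}
Given nonzero class sizes, $\Delta_+$ and $\Delta_-$ are independent, and
\[
\E\,\Delta_+g=\bar\pi(\E_+g-\E_-g),\qquad \E\,\Delta_-g=-\pi(\E_+g-\E_-g).
\]
The two products in \eqref{eq:est} therefore have the same mean. So $\widehat R_{g,k}$, like \eqref{eq:pnu}, is exactly unbiased for every posterior and every prior. The choice of $g$ and $k$ affects only its variance.

\subsection{Band Posteriors}
Fix $\pi$ and $R\in(0,1/2]$, and put
\begin{equation}\label{eq:par}
\sigma^2=2\pi\bar\pi R,\quad d=(1-2\pi)R,\quad h_-=\bar\pi R-\frac\pi2,\quad h_+=\frac{\bar\pi}2-\pi R,\quad \ell=\ell(h)=\sqrt{\sigma^2+h^2}.
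\end{equation}
The \emph{band posterior} with offset $h\in[h_-,h_+]$ equals $e=(\ell-h)/(2\ell)$ when $|U-(\bar\pi-h)|\le\ell$. It equals $0$ below this band and $1$ above it. The conditions $h\le h_+$ and $h\ge h_-$ are equivalent to $\ell+h\le\bar\pi$ and $\ell-h\le\pi$, so the band lies in $[0,1]$. This posterior has prior $\pi$. Its risk is $R$, because $e\bar e(2\ell)^2/2=\sigma^2/2=\pi\bar\pi R$. The offset $h=d$ is always allowed, as $h_+-d=\bar\pi(1/2-R)$ and $d-h_-=\pi(1/2-R)$.

\section{Efficiency Analysis}

Our only structural condition is the following.

\begin{assumption}[Proper ranking]\label{as}
The posterior $\eta$ is a nondecreasing function of $U$, and $R>0$.
\end{assumption}

The monotonicity has two readings. If $X$ is the full feature vector, it says that $f$ is AUC-optimal \cite{clv}. If the estimator sees only scores, as in \eqref{eq:pnu} or \cite{gao}, we may take $X$ to be the score itself. It then says only that the ROC curve of $f$ is concave, however far $f$ is from optimal.

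Define the noise profile $N$ and its second moment about a point $z$ by
\[
\lambda(e)=\alpha\bar e+\beta e,\qquad N=\frac{\eta\bar\eta}{\lambda(\eta)},\qquad Q(z)=\E[N(U-z)^2].
\]
Let $c=\bar\pi-(1-2\pi)R$. Let $z_0=\E[NU]/\E N$ be the minimizer of $Q$, with $z_0=c$ if $\E N=0$. Lemma~\ref{lem:eff} identifies $Q$ with the best possible variance, and Lemmas~\ref{lem:three} and~\ref{lem:re} compare it with $T$. The proofs are in the Appendix.

\begin{lemma}[Efficiency bound]\label{lem:eff}
For every posterior,
\[
(\pi\bar\pi)^2V_*\ge Q(c),\qquad(\pi\bar\pi)^2V_*^\pi\ge Q(z_0).
\]
Under Assumption~\ref{as}, these bounds persist when \eqref{eq:minimax} is restricted to nondecreasing $\tilde\eta$. Both are equalities under random labeling. In either design, if $z_0=c$ and $R\ne1/2$, both are equalities and are attained by an estimator \eqref{eq:est}.
\end{lemma}

\begin{lemma}[Ordered triplets]\label{lem:three}
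If $0\le\eta_1\le\eta_2\le\eta_3\le1$ and $N_i=\eta_i\bar\eta_i/\lambda(\eta_i)$, then
\[
\eta_1\Big(\frac{\bar\eta_2}{\alpha}+\frac{\eta_2}{\beta}\Big)\bar\eta_3\le\frac K4\min(N_1,N_3).
\]
\end{lemma}

\begin{lemma}[Spread of the noise]\label{lem:re}
For every posterior and every real $z$,
\[
\E\big[|U-U'|\min(N,N')\big]\le4Q(z).
\]
\end{lemma}

\begin{theorem}[Universal limit]\label{thm:main}
Under Assumption~\ref{as}, in either design,
\[
\Gamma\le\Gamma^\pi<2+\rho+\frac1\rho .
\]
In particular, both gains are below $4$ under random labeling. For every $\pi$ and $q$ the constant is sharp: for band posteriors with $h=d$, the gain $\Gamma$ is attained by an unbiased estimator \eqref{eq:est} and tends to $2+\rho+1/\rho$ as $R\to0$.
\end{theorem}

\begin{remark}
With random labels, unlimited unlabeled data cannot halve the asymptotic standard error of the AUC. This holds at every distribution satisfying Assumption~\ref{as}, and for estimators that are told the prior and that the ROC curve is concave.
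\end{remark}

The examples in Theorem~\ref{thm:main} have an AUC close to $1$. To treat a prescribed AUC, we compare an arbitrary posterior with the band whose noise has the same center $z_0$.

\begin{lemma}[Comparison with a band]\label{lem:band}
Consider random labeling under Assumption~\ref{as}. Put $h=\bar\pi-z_0$, $I=\E N$ and $H=T-Q(z_0)$. Then, in the notation \eqref{eq:par},
\[
h_-\le h\le h_+,\qquad 0<H\le I\ell^2,\qquad H\le\sigma^2\ell/2 .
\]
\end{lemma}

\begin{theorem}[Exact maximal gain]\label{thm:exact}
Consider random labeling, and fix $\pi\in(0,1)$ and $R\in(0,1/2]$. Over all posteriors that satisfy Assumption~\ref{as} and have this prior and risk,
\begin{align}
\max\Gamma&=\max_{h_-\le h\le h_+}\frac{\ell(h)\,(4\ell(h)-3R)}{\ell(h)^2+3(h-d)^2},\label{eq:G}\\
\max\Gamma^\pi&=4-\frac{6R}{L+2R\bar L}\ \le\ 6\,\AUC-2,\qquad L=\max(\pi,\bar\pi).\label{eq:Gpi}
\end{align}
Both maxima are attained by band posteriors. For $\pi=1/2$, \eqref{eq:G} equals $4-3\sqrt{2R}$. As $\pi\to0$ with $R$ fixed, it tends to
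\[
\frac{1+3y}{1+3y^2}\le\frac32,\qquad y=\min\Big(\frac13,\,1-2R\Big).
\]
\end{theorem}

Assumption~\ref{as} cannot simply be dropped. If $\eta\in\{0,1\}$ and $0<R<1$, then under random labeling $V_*=0<V_\PN$. The next result shows that a gain above $4$ requires a scorer that can be improved.

\begin{theorem}[Arbitrary scorers]\label{thm:regret}
Consider random labeling and any posterior. Let $\varepsilon$ be the AUC regret of $f$, that is, $R$ minus the least risk of any scorer of $X$, with ties counted as $1/2$. Then
\[
V_\PN\le4V_*^\pi+\frac{2\varepsilon-R^2}{\pi\bar\pi}.
\]
In particular, $V_\PN\le4V_*^\pi\le 4V_*$ whenever $\varepsilon\le R^2/2$.
\end{theorem}

Finally, we determine what the prior-free risk \eqref{eq:pnu} achieves.

\begin{theorem}[The PNU risk]\label{thm:pnu}
Let $q=\pi$, and let $f$ have a concave ROC curve. Then for all $\gamma\in[0,1]$,
\[
V_\gamma\ge V_\PN+\frac{(1-\gamma)^2}{3}\Big(\AUC-\frac12\Big)^2 .
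\]
Equality holds when the ROC curve consists of two line segments.
\end{theorem}

\begin{remark}
For every such scorer with $\AUC>1/2$, the unique best parameter in $[0,1]$ is $\gamma=1$, which ignores the unlabeled data. This concerns the first-order variance of the zero-one risk. It does not conflict with the $O(1/t)$ optimization rate of \cite{shi}, and it does not exclude a benefit for very small samples or from regularizing a surrogate loss.
\end{remark}

\section{Numerical Values}

Table~\ref{tab:num} evaluates the closed forms in Theorem~\ref{thm:exact}. For balanced classes, knowing the prior raises the maximal gain only slightly. For a rare class, which is where the AUC is most often used, unlabeled data alone can save at most a third of the labels in the limit. Any larger saving there comes from outside knowledge, such as the prior.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcccc}
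\toprule
\textbf{Classes}&\textbf{Prior}&$\AUC=0.7$&$0.8$&$0.9$&$0.99$\\
\midrule
$\pi=1/2$&unknown&1.68&2.10&2.66&3.58\\
$\pi=1/2$&known&1.75&2.29&3.00&3.88\\
$\pi\to0$&unknown&1.50&1.50&1.50&1.50\\
$\pi\to0$&known&2.20&2.80&3.40&3.94\\
\bottomrule
\end{tabular}
\caption{The largest possible gain under random labeling and Assumption~\ref{as}.}
\label{tab:num}
\end{table}

\section{Conclusion}
For estimating the AUC of a properly ranking scorer, an infinite unlabeled sample multiplies the effective number of random labels by less than four. We determined the exact maximal factor at every prior and AUC, and the sharp constant for every labeled class ratio. With random labels the prior-free PNU risk obtains none of this gain, although other unbiased prior-free estimators approach the limit. Our results are asymptotic and concern a fixed scorer without ties. They do not bound the benefit of unlabeled data for training a scorer.

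\appendix
\section{Detailed Proofs of the Efficiency Bounds}

\subsection{Proof of Lemma \ref{lem:eff}}
\begin{proof}
By \eqref{eq:R}, $R=\Phi(\pi,m)$, where $m=\E[\eta\bar U]$ and $\Phi(\pi,m)=(m-\pi^2/2)/(\pi\bar\pi)$. Hence, for a bounded direction $\delta$,
\begin{equation}\label{eq:der}
\frac{d}{dt}R(\eta+t\delta)\Big|_{t=0}=\frac{\E[\delta\,(c-U)]}{\pi\bar\pi}.
\end{equation}

\emph{Lower bounds.} Take $z\in\{c,z_0\}$. We may assume $Q(z)>0$. Let $\delta=N(U-z)$ and $\eta_t=\eta+t\delta$, with prior $\pi_t$. If $z=z_0$, then $\E\delta=0$, so $\pi_t=\pi$ and $c$ may be replaced by $z_0$ in \eqref{eq:der}. In both cases $\psi(t)=R(\eta_t)$ has derivative $-Q(z)/(\pi\bar\pi)$ at $0$.

The function $|\delta|$ is at most a constant times $\eta\bar\eta$. For small $t$, therefore, $\eta_t$ is a posterior and the likelihood ratios of single observations are smooth in $t$, bounded, and bounded away from zero. With $0/0=0$, the Fisher information of the labeled data is $\mathcal I_n(t)=n\,\E[\delta^2/\eta_t+\delta^2/\bar\eta_t]$ under random labeling. Under separate sampling,
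\[
\mathcal I_n(t)=|D_p|\Var_{+,t}\frac{\delta}{\eta_t}+|D_n|\Var_{-,t}\frac{\delta}{\bar\eta_t}
\le\frac{|D_p|}{\pi_t}\E\frac{\delta^2}{\eta_t}+\frac{|D_n|}{\bar\pi_t}\E\frac{\delta^2}{\bar\eta_t}.
\]
Since $\alpha/\eta+\beta/\bar\eta=1/N$, both designs give $\mathcal I_n(t)/n\le Q(z)+o(1)$ as $n\to\infty$ and $t\to0$.

Let $\nu$ be a smooth density on $[0,t_0]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I(\nu)$. The van Trees inequality \cite{gl} states that every estimator satisfies
\[
\int\E_{\eta_t}(\widehat R-\psi(t))^2\nu(t)\,dt\ge\frac{\big(\int\frac{d\psi}{dt}\,\nu\,dt\big)^2}{\int\mathcal I_n\nu\,dt+\mathcal I(\nu)} .
\]
Multiply by $n$, let $n\to\infty$, and then let $t_0\to0$. This gives the lower bound $Q(z)/(\pi\bar\pi)^2$.

The map $e\mapsto e\bar e/\lambda(e)$ is nonnegative and Lipschitz. So for small $t\ge0$, the expression $e+t(u-z)e\bar e/\lambda(e)$ is nondecreasing in both $e$ and $u$. Under Assumption~\ref{as}, all the posteriors $\eta_t$ used above are therefore nondecreasing in $U$.

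\emph{Equality under random labeling.} The estimator in \eqref{eq:minimax} may depend on the center $\eta$. If the prior is known, take
\[
\widehat R=R(\eta)+\frac1{n\pi\bar\pi}\sum_{i=1}^n(Y_i-\eta(X_i))(z_0-U_i).
\]
By \eqref{eq:R}, it is unbiased under every $\tilde\eta$ with prior $\pi$. Its variance times $n$ is $Q(z_0)/(\pi\bar\pi)^2+O(\tau)$.

If the prior is unknown, let
\[
\hat\pi=\pi+\frac1n\sum_i(Y_i-\eta(X_i)),\qquad \hat m=m+\frac1n\sum_i(Y_i-\eta(X_i))\bar U_i .
\]
Under $\tilde\eta$, these are unbiased for the corresponding values $\tilde\pi$ and $\tilde m$. Let $\widehat R$ be $\Phi(\hat\pi,\hat m)$ clipped to $[0,1]$, or $1/2$ if $\hat\pi\notin(0,1)$. Write $\xi=(\hat\pi-\tilde\pi,\hat m-\tilde m)$. For small $\tau$, smoothness of $\Phi$ and boundedness of $\widehat R$ give, uniformly in $\tilde\eta$,
\[
|\widehat R-R(\tilde\eta)|\le|\nabla\Phi(\tilde\pi,\tilde m)\cdot\xi|+O(|\xi|^2),\qquad \E|\xi|^4=O(n^{-2}).
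\]
So $n$ times the mean squared error is at most $\Var[(Y-\eta)(c-U)]/(\pi\bar\pi)^2+O(\tau)+o(1)$. This variance equals $Q(c)$.

\emph{Equality when $z_0=c$ and $R\neq1/2$.} Define
\[
g_+=\frac{\alpha\bar\eta\,(c-U)}{\bar\pi\lambda(\eta)},\qquad g_-=-\frac{\beta\eta\,(c-U)}{\pi\lambda(\eta)} .
\]
Both $\E_+g_+$ and $\E_-g_-$ are multiples of $\E[N(c-U)]=0$. Also, using $b(u)-a(u)=\bar\pi-u$,
\[
\frac{g_+}\pi-\frac{g_-}{\bar\pi}=\frac{c-U}{\pi\bar\pi}=\frac{\varphi_+}\pi-\frac{\varphi_-}{\bar\pi}.
\]
Hence $g=(\varphi_+-g_+)/\pi=(\varphi_--g_-)/\bar\pi$ is well defined and has mean zero in both classes. Let $k=U/(1/2-R)$. By \eqref{eq:means}, $\E\Delta_+k=\bar\pi$ and $\E\Delta_-k=-\pi$.

The estimator $\widehat R_{g,k}$ averages a bounded kernel. At $\eta$, its projections are $\varphi_+-\pi g=g_+$ and $\varphi_--\bar\pi g=g_-$. By \eqref{eq:hoeff}, its asymptotic variance is
\[
\frac1{(\pi\bar\pi)^2}\,\E\Big[(c-U)^2\,\frac{\alpha\eta\bar\eta^2+\beta\eta^2\bar\eta}{\lambda(\eta)^2}\Big]=\frac{Q(c)}{(\pi\bar\pi)^2}.
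\]
Under $\tilde\eta$ it remains unbiased, and this variance changes by $O(\tau)$. Thus $V_*^\pi\le V_*\le Q(c)/(\pi\bar\pi)^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:three}}
\begin{proof}
Write $\lambda_i=\lambda(\eta_i)$. Since $\lambda_2(\alpha+\beta-\lambda_2)\le(\alpha+\beta)^2/4$,
\[
\frac{\bar\eta_2}\alpha+\frac{\eta_2}\beta=\frac{\alpha+\beta-\lambda_2}{\alpha\beta}\le\frac K{4\lambda_2}.
\]
The function $\bar e/\lambda(e)$ is nonincreasing and $e/\lambda(e)$ is nondecreasing. Therefore
\[
\frac{\eta_1\bar\eta_3}{\lambda_2}\le\eta_1\frac{\bar\eta_2}{\lambda_2}\le N_1,\qquad
\frac{\eta_1\bar\eta_3}{\lambda_2}\le\frac{\eta_2}{\lambda_2}\bar\eta_3\le N_3.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:re}}
\begin{proof}
Fix $t\ge0$. Let $w(u)=\Prob(N>t\mid U=u)$, $G(u)=\int_0^uw$, $\mu=G(1)$ and $A=\int(u-z)^2w(u)\,du$. Among functions with values in $[0,1]$ and integral $\mu$, the indicator of an interval centered at $z$ has the smallest second moment about $z$. Hence $A\ge\mu^3/12$.

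We have $\int(2G-\mu)w=0$ and $\int(2G-\mu)^2w=\mu^3/3$. The Cauchy--Schwarz inequality, used as in Plackett's bound on the mean range \cite{plackett}, gives
\[
\iint|u-u'|w(u)w(u')\,du\,du'=2\int(2G-\mu)(u-z)w\,du\le2\sqrt{\mu^3A/3}\le4A .
\]
That is, $\E[|U-U'|\ind\{\min(N,N')>t\}]\le4\,\E[(U-z)^2\ind\{N>t\}]$. Integrate over $t\geq0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Under Assumption~\ref{as}, Lemma~\ref{lem:three} applies to every triplet in \eqref{eq:T}. Integrating out $U_2$ and using Lemma~\ref{lem:re},
\begin{equation}\label{eq:key}
T\le\frac K2\,\E[(U_3-U_1)_+\min(N_1,N_3)]=\frac K4\,\E[|U-U'|\min(N,N')]\le K\,Q(z_0).
\end{equation}
As $R>0$, \eqref{eq:VPN} and Lemma~\ref{lem:eff} give $(\pi\bar\pi)^2V_\PN<T\le K(\pi\bar\pi)^2V_*^\pi$.

For a band posterior, $N$ is constant on the band and zero elsewhere. Thus $z_0=\bar\pi-h$ and
\begin{equation}\label{eq:bandvals}
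T=e\bar e\Big(\frac{\bar e}\alpha+\frac e\beta\Big)\frac{(2\ell)^3}3,\qquad Q(z_0)=\frac{e\bar e}{\lambda(e)}\frac{(2\ell)^3}{12}.
\end{equation}
Take $h=d$ and $R<1/2$. Then $z_0=c$, so by Lemma~\ref{lem:eff} an estimator \eqref{eq:est} attains $V_*$, and
\[
\Gamma=4\lambda(e)\Big(\frac{\bar e}\alpha+\frac e\beta\Big)-\frac{(\pi\bar\pi R)^2}{q\bar q\,Q(z_0)} .
\]
As $R\to0$ we have $\ell\sim\sqrt{2\pi\bar\pi R}$ and $e\to1/2$, so $Q(z_0)$ has order $R^{3/2}$. Hence $\Gamma\to(\alpha+\beta)(1/\alpha+1/\beta)=K$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:band}}
\begin{proof}
Here $\alpha=\beta=1$ and $N=\eta\bar\eta$. Two nondecreasing functions of $U$ have nonnegative covariance under any law, so
\[
\E_-U\le\frac{\E_-[\eta U]}{\E_-\eta}=z_0=\frac{\E_+[\bar\eta U]}{\E_+\bar\eta}\le\E_+U .
\]
By \eqref{eq:means}, this is $h_-\le h\le h_+$.

\emph{A random threshold.} Write $\eta(u)=\Prob(Z\le u)$ for almost every $u$, where $Z$ takes values in $[0,1]$. Then $\E Z=\bar\pi$ and $\E[\eta\bar U]=\E(1-Z)^2/2$. So \eqref{eq:R} gives $\Var Z=\sigma^2$. Put $W=(Z-\bar\pi)/\sigma$. Since $\eta(u)\bar\eta(v)=\Prob(Z\le u,\,Z'>v)$, Fubini's theorem gives
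\[
I=\frac\sigma2\E|W-W'|,\qquad T=\frac{\sigma^3}6\E|W-W'|^3,\qquad Q(\bar\pi)=\frac{\sigma^3}6\E|W^3-W'^3| .
\]
Define
\[
J=-\frac12\E\big[|W-W'|\,WW'\big],\qquad B=-2\int t\,\Prob(W\le t)\Prob(W>t)\,dt=\frac{2Ih}{\sigma^2}.
\]
The identity $|x-y|^3-|x^3-y^3|=-3|x-y|xy$ shows that $T-Q(\bar\pi)=\sigma^3J$. Also $Q(\bar\pi)=Q(z_0)+Ih^2$. Hence
\begin{equation}\label{eq:H}
H=\sigma^3J+Ih^2=\frac{\sigma^2}2\,(2J\sigma+Bh).
\end{equation}
It suffices to prove
\begin{equation}\label{eq:goal}
0<J\le I/\sigma,\qquad 4J^2+B^2\le1 .
\end{equation}
Indeed, the first form in \eqref{eq:H} then gives $0<H\le I\ell^2$. The second form and Cauchy--Schwarz give $H\le\sigma^2\ell/2$.

\emph{Proof of \eqref{eq:goal}.} Let $W_+$ and $W_-$ be the positive and negative parts of $W$. Put
\[
\kappa=\E W_-=\E W_+,\qquad S=\E W_-^2,\qquad r^2=\E\min(W_-,W_-')^2,\qquad s^2=\E\min(W_+,W_+')^2,
\]
with $r,s\ge0$. Note that $\E W_+^2=\bar S$. Since $\min(x,y)^2\le xy$ for $x,y\ge0$, we have $r,s\le\kappa$. Adding the inequalities $\kappa^2/S\le\Prob(W<0)$ and $\kappa^2/\bar S\le\Prob(W>0)$ gives $\kappa^2\le S\bar S$.

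Use $|x-y|=\int(\ind\{x>t\}-\ind\{y>t\})^2dt$ and $\E W=0$, and split the integral at $t=0$. This yields
\begin{align*}
J=\int\big(\E[W\ind\{W>t\}]\big)^2dt
&=\E[W_-W_-'\min(W_-,W_-')]+\E[W_+W_+'\min(W_+,W_+')]\\
&\le Sr+\bar Ss ,
\end{align*}
where the last step is Cauchy--Schwarz. Thus $0<J\le\kappa$. By Jensen's inequality, $\kappa=\E|W|/2\le\E|W-W'|/2=I/\sigma$. This is the first part of \eqref{eq:goal}.

Next, $2\int_0^\infty t\,[\Prob(W>t)-\Prob(W>t)^2]\,dt=\bar S-s^2$, and similarly on the negative half-line. So
\[
B=(S-r^2)-(\bar S-s^2)=2S-1+\zeta,\qquad\zeta=s^2-r^2 .
\]
Replacing $W$ by $-W$ preserves $J$ and $B^2$ and changes the sign of $\zeta$. We may therefore assume $0\le\zeta\le\kappa^2\le1/4$. By convexity, $J^2\le Sr^2+\bar Ss^2=s^2-S\zeta\le S\bar S-S\zeta$. Consequently
\[
4J^2+B^2\le4S\bar S-4S\zeta+(2S-1+\zeta)^2=(1-\zeta)^2\le1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
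\begin{proof}
Keep the notation of Lemma~\ref{lem:band}, and put $Q_0=Q(z_0)$ and $C=\pi\bar\pi R^2=\sigma^2R/2$. By \eqref{eq:VPN} and Lemma~\ref{lem:eff},
\[
\Gamma=\frac{H+Q_0-C}{Q_0+I(h-d)^2},\qquad\Gamma^\pi=\frac{H+Q_0-C}{Q_0}.
\]
Inequality \eqref{eq:key} with $K=4$ says that $Q_0\ge H/3$. Both ratios are at least $1$. So lowering $Q_0$ to $H/3$ does not decrease them, and their numerators stay positive. Lemma~\ref{lem:band} gives $I\ge H/\ell^2$ and $C/H\ge R/\ell$. Hence
\begin{equation}\label{eq:final}
\Gamma\le\frac{4-3C/H}{1+3I(h-d)^2/H}\le\frac{4-3R/\ell}{1+3(h-d)^2/\ell^2},\qquad\Gamma^\pi\le4-\frac{3R}\ell ,
\end{equation}
with $h\in[h_-,h_+]$. For the band with offset $h$, \eqref{eq:bandvals} gives $Q_0=\sigma^2\ell/6$ and $H=\sigma^2\ell/2$, and we have $I=\sigma^2/(2\ell)$. So \eqref{eq:final} holds with equality, which proves \eqref{eq:G}.

The function $\ell(h)$ is convex, with $\ell(h_+)=\bar\pi/2+\pi R$ and $\ell(h_-)=\pi/2+\bar\pi R$. Its maximum is therefore $L/2+\bar LR\le1/2$. This proves \eqref{eq:Gpi}.

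Let $\pi=1/2$. Then $d=0$, $R=2\sigma^2$ and $\sigma\le1/2$. With $t=\sigma/\ell\in(0,1]$, the ratio in \eqref{eq:G} is $(4-6\sigma t)/(4-3t^2)$. We have
\[
(4-6\sigma)(4-3t^2)-(4-6\sigma t)=(1-t)\big[12(1+t)-6\sigma(4+3t)\big]\ge0 .
\]
So the maximum is attained at $t=1$, that is, at $h=0$. It equals $4-6\sigma=4-3\sqrt{2R}$.

Finally, let $\pi\to0$ with $R$ fixed. Then $\sigma\to0$, $d\to R$ and $[h_-,h_+]\to[R,1/2]$. Uniformly near this interval, the ratio in \eqref{eq:G} tends to $(1+3y)/(1+3y^2)$ with $y=1-R/h$. On the interval, $y$ ranges over $[0,1-2R]$. The limit function increases up to $y=1/3$, where it equals $3/2$, and decreases afterwards.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}
\begin{proof}
Let $M=\min(\eta\bar\eta',\eta'\bar\eta)$. Then $\eta\bar\eta'=M+(\eta-\eta')_+$ and $M\le\min(N,N')$. Ranking by $\eta$ orders every pair optimally, so the least risk is $\E M/(2\pi\bar\pi)$. By symmetry and \eqref{eq:R}, this gives the regret formula of \cite{clv},
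\[
\pi\bar\pi\varepsilon=\E[(\eta-\eta')_+\ind\{U<U'\}].
\]
By \eqref{eq:T} with $\alpha=\beta=1$ and Lemma~\ref{lem:re},
\[
T=2\,\E[(U'-U)_+\,\eta\bar\eta']\le\E[|U-U'|\min(N,N')]+2\pi\bar\pi\varepsilon\le4Q(z_0)+2\pi\bar\pi\varepsilon .
\]
Substitute this into \eqref{eq:VPN} and apply Lemma~\ref{lem:eff}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pnu}}
\begin{proof}
The estimator uses only scores, so we may take $X=U$ and $\eta$ nondecreasing. Let $F_\pm$ be the class-conditional distribution functions of $U$, and let $D=F_--F_+$. The derivative of $D$ is $(\pi-\eta)/(\pi\bar\pi)$, and $D(0)=D(1)=0$. Hence $D$ is concave and nonnegative. Since $\int D\,dD=\int D^2\,dD=0$, the variable $D(U)$ has the same mean $\theta$ and variance $v$ under $p^+$, $p^-$ and $p$. Moreover $\theta=\E_+F_--1/2=\AUC-1/2$.

We have $U=F_--\pi D=F_++\bar\pi D$. Up to signs and constants, the projections of \eqref{eq:pnu} are therefore $F_--\bar\gamma\pi D$ on positives and $F_++\bar\gamma\bar\pi D$ on negatives. By \eqref{eq:hoeff} with $q=\pi$,
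\[
V_\gamma=V_\PN+2\bar\gamma\big[\Cov_-(F_+,D)-\Cov_+(F_-,D)\big]+\bar\gamma^2v .
\]
The bracket equals $\Cov_-(F_-,D)-\Cov_+(F_+,D)-2v$. Put $G=(F_-+F_+)/2$, so that $F_-^2-F_+^2=2GD$. Using $\E_-F_-=\E_+F_+=1/2$ and integrating by parts,
\[
\Cov_-(F_-,D)-\Cov_+(F_+,D)=\int D\,d(GD)=\frac12\int D^2\,dG=\frac{v+\theta^2}2 .
\]
It follows that
\[
V_\gamma-V_\PN=\bar\gamma\theta^2-\bar\gamma(3-\bar\gamma)\,v .
\]
Favard's inequality \cite{favard} states that $\int_0^1D^2\le\frac43\big(\int_0^1D\big)^2$ for every nonnegative concave $D$. So $v\le\theta^2/3$, and $V_\gamma-V_\PN\ge\bar\gamma^2\theta^2/3$. If the ROC curve has two segments, the graph of $D$ is a triangle. Then $D(U)$ is uniform on $[0,2\theta]$, so $v=\theta^2/3$ and equality holds.
\end{proof}

\end{document}
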